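# Sharp cardinal thresholds for the subdifferential of a compactly indexed supremum function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a supremum of convex functions that depend upper semicontinuously on an index in a compact space. Correa, Hantoute, and López-Cerdá proved that in $\mathbb R^n$, with no qualification condition, its subdifferential is the convex hull of the subdifferentials of the active functions restricted to its domain. We determine all locally convex spaces in which this remains true with the closed convex hull. For the index set $[0,1]$, every linear form must be continuous, and the dimension must be less than $\operatorname{cov}(\mathcal N)$, the least number of Lebesgue null sets covering $[0,1]$. We then consider lower semicontinuous suprema on Banach spaces whose domain has a closed affine hull, each active function being continuous at some point of that domain. For the index set $[0,1]$, a Moreau–Rockafellar-type formula holds in all spaces of density $\kappa$ exactly when $\kappa<\operatorname{cov}(\mathcal N)$. It is therefore true in separable spaces, false in $\ell^\infty$, and independent of ZFC in $\ell^1(\omega_1)$.

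**Key words.** supremum function, subdifferential calculus, qualification conditions, cardinal invariants of measure

**AMS subject classifications.** 49J52, 46N10, 90C34, 03E17

## 1. Introduction

This paper concerns the subdifferential of

$$f:=\sup_{t\in T}f_t, \tag{1}$$

where $T$ is a compact Hausdorff space and the $f_t:X\to\mathbb R\cup\{+\infty\}$ are proper convex functions on a locally convex space $X$. We call the family *$T$-usc* if $t\mapsto f_t(z)$ is upper semicontinuous for every $z\in\operatorname{dom}f$, and *$T$-continuous* if these maps are continuous. For $x\in\operatorname{dom}f$ put

$$T(x):=\{t\in T\mid f_t(x)=f(x)\},\qquad G(x):=\bigcup_{t\in T(x)}\partial(f_t+\mathrm I_{\operatorname{dom}f})(x).$$

Correa, Hantoute, and López-Cerdá [4, Theorem 3] showed that every $T$-usc family on $\mathbb R^n$ satisfies

$$\partial f(x)=\operatorname{co}G(x). \tag{2}$$

In [4, Theorem 9] they allowed an arbitrary space but a finite $T$, assuming that each active function but one is continuous at some point of $\operatorname{dom}f$. The first result limits the size of the space, and the second limits the number of functions. We ask how large the space may be, in either result, when $T$ is infinite. The answers turn out to be cardinal invariants of measure.

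Let $J(x)$ be the set of weak\* integrals $\int x_t^*\,d\mu(t)$, where $\mu$ is a Radon probability on $T(x)$ and $x_t^*\in\partial(f_t+\mathrm I_{\operatorname{dom}f})(x)$ for $\mu$-almost every $t$. Two natural infinite-dimensional versions of (2) are

$$\partial f(x)=J(x), \tag{3}$$

$$\partial f(x)=\overline{\operatorname{co}}\,G(x). \tag{4}$$

Theorem 4 identifies all pairs $(X,T)$, with $|T|\ge2$, for which every $T$-usc family satisfies (4). One requirement is that $X^*$ equal the algebraic dual $X'$. The other is a bound on $\dim X$.

When $X$ is a Banach space, we call the family *qualified at $x$* if $f$ is lower semicontinuous (lsc), $\operatorname{aff}(\operatorname{dom}f)$ is closed, and each $f_t$, $t\in T(x)$, is continuous at some point of $\operatorname{dom}f$. That point may depend on $t$. The corresponding formula is

$$\partial f(x)=\overline{\operatorname{co}}\Big\{\bigcup_{t\in T(x)}\partial f_t(x)+\mathrm N_{\operatorname{dom}f}(x)\Big\}. \tag{5}$$

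For an uncountable compact metrizable $T$, Theorems 5–7 give the following equivalences. The cardinals are recalled in section 2.

| Formula | Families | Spaces | Always valid if and only if |
|---|---|---|---|
| (2) | $T$-usc | a given $X$ with $X^*=X'$ | $\dim X<\aleph_0$ |
| (3) | $T$-usc | a given $X$ with $X^*=X'$ | $\dim X<\operatorname{add}(\mathcal N)$ |
| (4) | $T$-usc | a given $X$ with $X^*=X'$ | $\dim X<\operatorname{cov}(\mathcal N)$ |
| (5) | qualified, $T$-usc | all Banach spaces of density $\kappa$ | $\kappa<\operatorname{cov}(\mathcal N)$ |
| (5) | qualified, $T$-continuous | all Banach spaces of density $\kappa$ | $\kappa<\operatorname{cov}(\mathcal E)$ |

These equivalences are theorems of ZFC. They imply that the validity of (3)–(5) in dimension or density $\aleph_1$ cannot be decided in ZFC (Corollary 8). The threshold $\operatorname{cov}(\mathcal N)$ also governs a KKT-type optimality condition (Corollary 9).

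The earlier infinite-dimensional formulas of this kind that we know need stronger continuity. They assume that $f$ is continuous [10, 14], or continuous relative to a nonempty $\operatorname{ri}(\operatorname{dom}f)$ ([5], [4, Proposition 1]), or that every $f_t$ is continuous at $x$, with upper semicontinuity in $t$ on all of $X$ [16, Theorem 2.4.18]. Without such assumptions, the available formulas intersect over finite-dimensional subspaces ([4, Proposition 2], [6]) or use $\varepsilon$-subdifferentials [3, 9]; see [7] for a systematic account. Our positive results use neither device. They apply to domains with empty relative interior, such as the positive cones of $\mathbb R^{(\mathbb N)}$ and of $L^p[0,1]$, $1\le p<\infty$.

Representing subgradients by measures on the active set goes back to Valadier [14] and Ioffe and Levin [10]. Our Proposition 2 is a variant of Strassen's disintegration theorem [13] in its operator form [12]. Covering numbers of Radon measures are studied in [8], and $\operatorname{cov}(\mathcal E)$ in [2].

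Section 2 fixes the notation, and section 3 contains the two tools used throughout. Section 4 treats formulas (2)–(4). Section 5 treats (5) and the consequences.

## 2. Notation

The space $X$ is real, separated, and locally convex, its dual $X^*$ carries the weak\* topology, and $\theta$ denotes the origin. We write $\dim X$ for the Hamel dimension and $\operatorname{dens}A$ for the least cardinality of a dense subset of $A$. The space $\mathbb R^{(\Gamma)}$ of finitely supported functions on $\Gamma$ is given its finest locally convex topology, so all its linear forms are continuous.

The symbols $\mathrm I_A$, $\mathrm N_A$, and $\sigma_A$ denote the indicator function, normal cone, and support function of $A$, with $\sigma_\emptyset\equiv-\infty$. The characteristic function is $1_A$. For $A\subset X^*$, we have $x^*\in\overline{\operatorname{co}}A$ if and only if $x^*\le\sigma_A$ on $X$. The equality $x^*=\int x_t^*\,d\mu$ means that $t\mapsto\langle x_t^*,z\rangle$ is integrable, with integral $\langle x^*,z\rangle$, for every $z\in X$. Hence

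$$\operatorname{co}G(x)\subset J(x)\subset\overline{\operatorname{co}}\,G(x)\subset\partial f(x). \tag{6}$$

A *null set* is a subset of a Borel set of measure zero. For Lebesgue measure on $[0,1]$:

- $\operatorname{add}(\mathcal N)$ is the least number of null sets whose union is not null;
- $\operatorname{cov}(\mathcal N)$ is the least number of null sets covering $[0,1]$;
- $\operatorname{cov}(\mathcal E)$ is the least number of closed null sets covering $[0,1]$.

Clearly $\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{cov}(\mathcal N)\le\operatorname{cov}(\mathcal E)\le\mathfrak c:=2^{\aleph_0}$. Every atomless probability on a compact metrizable space is Borel isomorphic to Lebesgue measure [11, Theorem 17.41], and so yields the same value of $\operatorname{add}(\mathcal N)$.

Let $\operatorname{cov}(T)$ be the least $\kappa$ such that, for some Radon probability $\mu$ on $T$, there are $\kappa$ $\mu$-null sets covering $T$. If there is no such $\kappa$, as when $T$ is countable, we put $\operatorname{cov}(T):=\infty$, larger than every cardinal. Always $\operatorname{cov}(T)>\aleph_0$. Passing to the normalized restriction of $\mu$ to a Borel set $P$ gives

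$$\mu(P)>0\ \Longrightarrow\ P\text{ is not covered by fewer than }\operatorname{cov}(T)\ \mu\text{-null sets}. \tag{7}$$

**Lemma 1.**

(a) *If a compact metrizable space $P$ with a Radon probability $\mu$ is covered by $\kappa$ null sets, then $\kappa\ge\operatorname{cov}(\mathcal N)$. If these sets are closed, then $\kappa\ge\operatorname{cov}(\mathcal E)$.*

(b) *An uncountable compact metrizable space $T$ has a compact subset $P\ne T$ with a Radon probability for which both bounds are attained. In particular, $\operatorname{cov}(T)=\operatorname{cov}(\mathcal N)$.*

*Proof.* (a) Let $q$ be a continuous map of the Cantor set $\Delta\subset[0,1]$ onto $P$. Choose a probability on $\Delta$ with image $\mu$, and let $\gamma:\,]0,1[\,\to\Delta$ be its quantile function. Then $\psi:=q\circ\gamma$ sends Lebesgue measure to $\mu$, so the preimages of the given sets form a cover of $]0,1[$ by null sets.

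Since $\gamma$ is monotone, $\psi$ has only countably many discontinuities. Thus, for closed $F$, the closure of $\psi^{-1}(F)$ in $[0,1]$ differs from $\psi^{-1}(F)$ by a countable set. As $\kappa$ is necessarily infinite, both bounds follow.

(b) Take a copy $P\ne T$ of $\{0,1\}^{\mathbb N}$ with the coin-tossing measure. Pull back covers of $[0,1]$ by the binary expansion map, which is continuous and measure preserving. ∎

## 3. First results on the subgradients of the supremum function

We first represent a subgradient by an operator into $L^1$. Its defining inequality holds outside a null set that depends on the point, and the thresholds come from counting these null sets.

**Proposition 2.** *Let the family be $T$-usc, with $f(\theta)=0$, and let $x^*\in\partial f(\theta)$. Put $D:=\operatorname{dom}f$ and $Y:=\operatorname{span}D$. There are a Radon probability $\mu$ on $T$, with $\mu(T(\theta))=1$, and a linear map $S:Y\to L^1(\mu)$ such that*

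$$(Sz)(t)\le f_t(z)\ \text{ a.e., for each }z\in D,\qquad \int Sz\,d\mu=\langle x^*,z\rangle\ \text{ for each }z\in Y. \tag{8}$$

*Proof.* Consider the set

$$\mathcal C:=\{\varphi\in C(T)\mid \varphi\ge f_{(\cdot)}(z)-\langle x^*,z\rangle\text{ for some }z\in D\}.$$

It is nonempty and convex. Since $f\ge x^*$, it misses the open convex cone of strictly negative functions. Separation gives a Radon probability $\mu$ with $\int\varphi\,d\mu\ge0$ on $\mathcal C$. The integral of a usc function is the infimum of the integrals of its continuous majorants, so

$$\langle x^*,z\rangle\le\int f_t(z)\,d\mu(t)\quad\text{for all }z\in D. \tag{9}$$

Because $f_t(z)\le f(z)$, these integrands belong to $L^1(\mu)$. Taking $z=\theta$ shows that $\mu(T(\theta))=1$.

Let $\mathcal S$ be the vector space of Borel maps $u:T\to Y$ with finitely many values, and identify $Y$ with the constant maps. Put $\Phi(u):=\int f_t(u(t))\,d\mu$ if $u(T)\subset D$, and $\Phi(u):=+\infty$ otherwise. The function

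$$\Psi(u):=\inf_{z\in Y}\{\Phi(u+z)-\langle x^*,z\rangle\}$$

is convex, and $\Psi(\theta)=0$ by (9).

The domain of $\Psi$ is absorbing. Indeed, the values of any $u\in\mathcal S$ can be written as $r(c_i-c_i')$, $i=1,\dots,m$, with $r>0$ and $c_i,c_i'\in D$. Then $\frac{1}{rm}u+\frac1m\sum_jc_j'$ takes the values

$$\frac1m\Big(c_i+\sum_{j\ne i}c_j'\Big)\in D.$$

Hence $\Psi$ is proper, and the Hahn–Banach theorem gives a linear form $\Lambda\le\Psi$ on $\mathcal S$. In particular $\Lambda\le\Phi$. Also $\Lambda\le x^*$ on $Y$, so $\Lambda=x^*$ on $Y$.

For Borel $A\subset T$ and $z\in Y$, set $m_z(A):=\Lambda(1_Az)$. If $z\in D$, then

$$\nu_z(A):=\int_Af_t(z)\,d\mu-m_z(A)$$

is finitely additive and nonnegative. So $z\mapsto m_z$ is a linear map from $Y$ into the bounded finitely additive measures.

For such a measure $\nu$, let $\Pi\nu\in L^1(\mu)$ be the density of the $\mu$-absolutely continuous component of its countably additive part [15]. The map $\Pi$ is linear and sends $h\mu$ to $h$ for $h\in L^1(\mu)$. For $\nu\ge0$ it satisfies $\Pi\nu\ge0$ and $\int\Pi\nu\,d\mu\le\nu(T)$. Applying this to $\nu_z$, $z\in D$, we get

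$$\Pi m_z\le f_{(\cdot)}(z)\ \text{ a.e.},\qquad \int\Pi m_z\,d\mu\ge m_z(T)=\langle x^*,z\rangle.$$

Therefore $Sz:=\Pi m_z+\langle x^*,z\rangle-\int\Pi m_z\,d\mu$ satisfies (8). ∎

The second tool produces functions that have no subgradient on prescribed null sets of indices. Let $\mu$ be a Radon probability on $T$, and let $Z_\alpha$, $\alpha\in\Gamma$, be null sets. We use lsc *weights* $w_{\alpha,n}:T\to[0,1]$, $n\ge1$, such that

$$\sum_n\int w_{\alpha,n}\,d\mu\le1,\qquad \sum_nw_{\alpha,n}=+\infty\ \text{ on }Z_\alpha. \tag{10}$$

Choose open sets $U_{\alpha,n}\supset Z_\alpha$ with $\mu(U_{\alpha,n})\le2^{-n}$. Three kinds of weights are then available.

- **(W1)** In general, take $w_{\alpha,n}:=1_{U_{\alpha,n}}$. These equal $1$ on $Z_\alpha$.
- **(W2)** If the $Z_\alpha$ are closed, take continuous functions equal to $1$ on $Z_\alpha$ and to $0$ outside $U_{\alpha,n}$.
- **(W3)** If $T$ is metrizable, there are continuous weights for arbitrary $Z_\alpha$. Write $1_{U_{\alpha,n}}=\sum_{k\ge1}(h_k-h_{k-1})$, where $h_k:=\min\{1,k\operatorname{dist}(\cdot,T\setminus U_{\alpha,n})\}$, and enumerate the summands over all pairs $(n,k)$.

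Let $K$ be the positive cone of $\ell^1(\Gamma)$, let $e_\alpha$ be the unit vectors, and put $\langle\mathbf 1,z\rangle:=\sum_\alpha z_\alpha$. Regard $w_n(t):=(w_{\alpha,n}(t))_\alpha$ as a functional of norm at most one on $\ell^1(\Gamma)$, and define

$$g_t(z):=\sum_{n\ge1}\max\{-\langle w_n(t),z\rangle,\,-2^{-n}\}. \tag{11}$$

**Proposition 3.** *The functions $g_t$ are proper, convex, and lsc, with $g_t(\theta)=0$ and $-1\le g_t\le0$ on $K$. Moreover:*

(a) *For $z\in K$, the map $t\mapsto g_t(z)$ is usc, and it is continuous if the weights are.*

(b) *For $z\in K$, we have $\int g_t(z)\,d\mu\ge-\langle\mathbf 1,z\rangle$.*

(c) *For $t\in Z_\alpha$, we have $g_t(re_\alpha)/r\to-\infty$ as $r\downarrow0$.*

*Proof.* The function $g_t+1$ is a series of nonnegative, weakly continuous, convex functions. On $K$, the $n$th term of (11) lies in $[-2^{-n},0]$. This gives the first assertions.

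For $z\in K$, both (11) and the series $\sum_\alpha z_\alpha w_{\alpha,n}(t)$ converge uniformly in $t$, which yields (a). For (b), integrate the inequality $g_t(z)\ge-\sum_{n,\alpha}z_\alpha w_{\alpha,n}(t)$ and use (10). Finally,

$$\frac{g_t(re_\alpha)}r=-\sum_n\min\{w_{\alpha,n}(t),2^{-n}/r\}\longrightarrow-\sum_nw_{\alpha,n}(t),$$

which proves (c). ∎

## 4. Formulas without qualification conditions

We begin with an arbitrary compact index set.

**Theorem 4.** *Let $T$ be a compact Hausdorff space with at least two points. Formula* (4) *holds for every $T$-usc family on $X$ and every $x\in\operatorname{dom}f$ if and only if*

$$X^*=X'\quad\text{and}\quad\dim X<\operatorname{cov}(T).$$

*Proof. Sufficiency.* We may assume that $x=\theta$ and $f(\theta)=0$. Given $x^*\in\partial f(\theta)$, take $D$, $Y$, $\mu$, and $S$ from Proposition 2. Choose a Hamel basis $B$ of $Y$, an algebraic complement $Y_1$ of $Y$, and real-valued Borel representatives $s_b$ of $Sb$, $b\in B$. Define $x_t^*\in X'=X^*$ by

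$$\langle x_t^*,b\rangle:=s_b(t)\ \ (b\in B),\qquad x_t^*:=x^*\ \text{ on }Y_1.$$

For $z\in Y$, the function $t\mapsto\langle x_t^*,z\rangle$ represents $Sz$. Hence $x^*=\int x_t^*\,d\mu$.

For each finite $F\subset B$, put $D_F:=D\cap\operatorname{span}F$ and choose a countable dense subset $Q_F$ of $\operatorname{ri}D_F$. By (8), there is a null set $Z_F\supset T\setminus T(\theta)$ such that $x_t^*\le f_t$ on $Q_F$ for all $t\notin Z_F$. This inequality extends to $\operatorname{ri}D_F$, where the restriction of $f_t$ is continuous. It then extends to any $z\in D_F$: take $z_0\in\operatorname{ri}D_F$ and let $r\downarrow0$ in

$$\langle x_t^*,(1-r)z+rz_0\rangle\le(1-r)f_t(z)+rf_t(z_0).$$

Since the sets $D_F$ cover $D$, we obtain

$$t\notin\bigcup_FZ_F\ \Longrightarrow\ t\in T(\theta)\ \text{ and }\ x_t^*\in\partial(f_t+\mathrm I_D)(\theta). \tag{12}$$

There are at most $\max\{\aleph_0,\dim X\}<\operatorname{cov}(T)$ sets $Z_F$. For any $v\in X$, the set $\{t\mid\langle x_t^*,v\rangle\ge\langle x^*,v\rangle\}$ has positive measure. By (7), it contains an index to which (12) applies. Thus $\sigma_{G(\theta)}(v)\ge\langle x^*,v\rangle$ for all $v$, and $x^*\in\overline{\operatorname{co}}\,G(\theta)$. Together with (6), this proves (4).

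*Necessity.* Suppose first that $\ell\in X'\setminus X^*$. Choose a continuous $\psi:T\to[-1,1]$ attaining both $1$ and $-1$, and put

$$f_t:=\psi(t)\ell+\psi(t)^2-1. \tag{13}$$

Then $f$ is finite and $f\ge|\ell|\ge0=f(\theta)$, so $\theta\in\partial f(\theta)$. The functions active at $\theta$ are $\pm\ell$, so $G(\theta)=\emptyset$.

Suppose next that $X^*=X'$ and $\dim X\ge\operatorname{cov}(T)$. Choose $\mu$ and a cover of $T$ by $\mu$-null sets $Z_\alpha$, $\alpha\in\Gamma$, with $|\Gamma|=\operatorname{cov}(T)$. Label part of a basis of $X$ as $(e_\alpha)_{\alpha\in\Gamma}$, and let $\pi:X\to\ell^1(\Gamma)$ be the corresponding coordinate map. With any weights satisfying (10), put

$$f_t:=(g_t+\mathrm I_K)\circ\pi. \tag{14}$$

These functions are lsc, because all linear forms on $X$ are continuous. By Proposition 3(a), they form a $T$-usc family with $\operatorname{dom}f=\pi^{-1}(K)$ and $T(\theta)=T$. Part (b) gives $-\mathbf 1\circ\pi\in\partial f(\theta)$, whereas part (c) gives $G(\theta)=\emptyset$. ∎

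For metrizable index sets, each of the three sets in (6) that precede $\partial f(x)$ has its own threshold.

**Theorem 5.** *Let $T$ be uncountable, compact, and metrizable, and let $X^*=X'$. Formula* (2), (3), *or* (4) *holds for all $T$-usc families and all $x\in\operatorname{dom}f$ if and only if, respectively,*

$$\dim X<\aleph_0,\qquad \dim X<\operatorname{add}(\mathcal N),\qquad \dim X<\operatorname{cov}(\mathcal N).$$

*The equivalences remain true if only $T$-continuous families of lsc functions are admitted.*

*Proof.* The assertion about (4) follows from Lemma 1 and Theorem 4, using the weights (W3) in (14). Sufficiency for (2) is [4, Theorem 3].

If $\dim X<\operatorname{add}(\mathcal N)$, the union $\bigcup_FZ_F$ in (12) is null for the atomless part of $\mu$, and it contains no atom. It is therefore $\mu$-null. Hence $x^*\in J(\theta)$, which proves (3).

For the two remaining converses, let $X$ be infinite-dimensional. Fix an atomless Radon probability $\mu$ on $T$ and a dense sequence $(\varphi_j)$ in $C(T)$. Let $Z_\alpha$, $\alpha\in\Gamma$, be null sets, with $|\Gamma|\le\dim X$. Label two disjoint parts of a basis of $X$ as $(e_\alpha)_{\alpha\in\Gamma}$ and $(b_j)_{j\ge1}$, and let $b_j^*$ be the coordinate forms of the second part. With $\pi$ as above and the weights (W3), put

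$$f_t:=(g_t+\mathrm I_K)\circ\pi+\sum_j\varphi_j(t)\,b_j^*,\qquad x^*:=-\mathbf 1\circ\pi+\sum_j\Big(\int\varphi_j\,d\mu\Big)b_j^*.$$

The sums are finite at each point. This is a $T$-continuous family of lsc functions, and $x^*\in\partial f(\theta)$ by Proposition 3(b).

Every element of $\partial f_t(\theta)$ takes the value $\varphi_j(t)$ at $b_j$. So any measure witnessing $x^*\in J(\theta)$ agrees with $\mu$ on all the $\varphi_j$, and therefore equals $\mu$. Since $\mu$ is not finitely supported, $x^*\notin\operatorname{co}G(\theta)$, already for $\Gamma=\emptyset$.

If $\dim X\ge\operatorname{add}(\mathcal N)$, choose the $Z_\alpha$ with a union that is not null. By Proposition 3(c), $\partial f_t(\theta)=\emptyset$ on this union. Hence $x^*\notin J(\theta)$. ∎

*Remark 1.* As in [4], the data in Theorem 4 need not be lsc, and (13) uses this freedom. If $X$ is infinite-dimensional and metrizable, lsc data also violate (4).

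To see this, take a discontinuous linear form $\ell$ on a subspace $L$ with a countable basis $(b_n)$. Choose $y_n^*\in X^*$ agreeing with $\ell$ at $b_1,\dots,b_n$. The closed, symmetric, convex set

$$D:=\{z\in X\mid|\langle y_{n+1}^*-y_n^*,z\rangle|\le2^{-n}\text{ for all }n\}$$

absorbs every point of $L$. On $D$, the $y_n^*$ converge uniformly to a continuous, odd, affine function $h$. A subgradient of $\pm h+\mathrm I_D$ at $\theta$ would equal $\pm h$ on $D$, hence $\pm\ell$ on $L$, which is impossible. It remains to replace $\psi(t)\ell$ by $\psi(t)h+\mathrm I_D$ in (13).

## 5. Qualification conditions in Banach spaces

For finite $T$, the proof of [4, Theorem 9] averages the individual continuity points into a common one. Here we attach a null set to each continuity point instead. The argument tolerates exceptional active functions, and countably many are always allowed.

**Theorem 6.** *Let $X$ be a Banach space. Assume that the family is $T$-usc, $f$ is lsc, and $\operatorname{aff}(\operatorname{dom}f)$ is closed. Given $x\in\operatorname{dom}f$, let $T_0$ consist of those $t\in T(x)$ for which $f_t$ is continuous at no point of $\operatorname{dom}f$. Put*

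$$\kappa:=\max\{\aleph_0,\ \operatorname{dens}(\operatorname{dom}f),\ |T_0|\}.$$

*Suppose that one of the following holds:*

(a) *$\kappa<\operatorname{cov}(T)$;*

(b) *$T$ is metrizable, the family is $T$-continuous, and $\kappa<\operatorname{cov}(\mathcal E)$.*

*Then*

$$\partial f(x)=\overline{\operatorname{co}}\Big\{\bigcup_{t\in T(x)\setminus T_0}\big(\partial f_t(x)+\mathrm N_{\operatorname{dom}f}(x)\big)\ \cup\ \bigcup_{t\in T_0}\partial(f_t+\mathrm I_{\operatorname{dom}f})(x)\Big\}.$$

*In particular,* (5) *holds when $T_0=\emptyset$.*

*Proof.* By the Moreau–Rockafellar sum rule, the set in braces is $G(x)$. Assume that $x=\theta$ and $f(\theta)=0$, and write $G:=G(\theta)$. Fix $x^*\in\partial f(\theta)$, and take $D$, $Y$, $\mu$, and $S$ from Proposition 2. The subspace $Y$ is closed.

It suffices to prove that

$$\sigma_G(v)\ge\langle x^*,v\rangle\quad\text{for all }v\in V:=\overline{\mathbb R_+D}\subset Y. \tag{15}$$

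Indeed, the case $v=\theta$ gives $G\ne\emptyset$. Since $G+\mathrm N_D(\theta)=G$, we then have $\sigma_G=+\infty$ outside $V$, and so $x^*\in\overline{\operatorname{co}}\,G$.

*Step 1. The operator $S$ is bounded.* The set $C:=\{z\mid\|z\|\le1,\ f(z)\le1\}$ is closed, bounded, and convex, and $Y=\bigcup_nn(C-C)$. By Baire's theorem, $\overline{C-C}$ contains a ball $rB_Y$. Successive approximation writes each point of $\frac r2B_Y$ as $\sum_{k\ge1}2^{-k}(c_k-c_k')$ with $c_k,c_k'\in C$. Thus $\frac r2B_Y\subset C-C$. For $z\in C$, (8) gives $Sz\le1$ a.e., and

$$\|Sz\|_1=2\int(Sz)^+d\mu-\langle x^*,z\rangle\le2+\|x^*\|.$$

Hence $S$ is bounded.

Suppose now that (15) fails at some $v\in V$. Let $s$ be a real-valued Borel representative of $Sv$. By (8) and regularity, there is a compact set $P\subset T(\theta)$ with $\mu(P)>0$ such that

$$s(t)\ge\langle x^*,v\rangle>\sigma_G(v)\quad\text{for all }t\in P. \tag{16}$$

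*Step 2. The points of $P$ are null.* If $t\in P$ were an atom, $z\mapsto(Sz)(t)$ would be a continuous linear form on $Y$, majorized by $f_t$ on $D$. A continuous extension to $X$ would belong to $G$ and take the value $s(t)$ at $v$. This contradicts (16).

*Step 3. Each continuity point serves only a null set of indices in $P$.* For $u\in D$, let $P_u$ consist of those $t\in P$ for which some convex function $h:X\to\mathbb R\cup\{+\infty\}$ agrees with $f_t$ on $D$ and is bounded above near $u$. We claim that $P_u$ is null.

By Step 1, we can choose $v_j\in\mathbb R_+D$, $j\ge1$, with $v_j\to v$ and $Sv_j\to s$ a.e. Fix real-valued representatives $s_j$ of $Sv_j$ and $s_0$ of $Su$. By (8), there is a null set $Z$ outside which $s_j(t)\to s(t)$ and

$$r\big(s_j(t)+\varepsilon s_0(t)\big)\le f_t\big(r(v_j+\varepsilon u)\big) \tag{17}$$

for all $j$ and all positive rationals $r,\varepsilon$ with $r(v_j+\varepsilon u)\in D$. For fixed $j$ and $\varepsilon$, this last condition holds for all small $r$.

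Suppose that $t\in P_u\setminus Z$. Let $h$ be as above, and let $p:=h'(\theta;\cdot)$ be its directional derivative. The function $p$ is convex and positively homogeneous, and $p\le h$. By (17),

$$p(v_j+\varepsilon u)\ge s_j(t)+\varepsilon s_0(t)>-\infty.$$

The convex cone $\operatorname{dom}p$ contains $D$ and has $u$ in its interior. So $v_j+\varepsilon u$ and $v+\varepsilon u$ are interior points as well. Being finite at an interior point of its domain, $p$ is proper. Being bounded above near $u$, it is continuous on that interior. Letting $j\to\infty$ yields

$$p(v+\varepsilon u)\ge s(t)+\varepsilon s_0(t).$$

Take $y^*\in\partial p(v+\varepsilon u)$. By homogeneity, $y^*\le p$, with equality at $v+\varepsilon u$. Thus $y^*\le f_t$ on $D$, so $y^*\in G$, and

$$\sigma_G(v)\ge\langle y^*,v\rangle=p(v+\varepsilon u)-\varepsilon\langle y^*,u\rangle\ge s(t)+\varepsilon\big(s_0(t)-f_t(u)\big).$$

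Letting $\varepsilon\downarrow0$ contradicts (16). Therefore $P_u\subset Z$.

*Step 4. Counting the null sets.* Let $Q$ be dense in $D$, with $|Q|\le\kappa$. For $u\in Q$ and integers $m\ge1$, put

$$A_{u,m}:=\{t\in P\mid f_t\le m\text{ on }u+m^{-1}B_X\}\subset P_u.$$

These sets cover $P\setminus T_0$. Together with the singletons of $P\cap T_0$, they form a cover of $P$ by at most $\kappa$ null sets. In case (a), this contradicts (7).

In case (b), we check that $\overline{A_{u,m}}\subset P_u$. Let $t_i\in A_{u,m}$ converge to $t$, which lies in $P$. The function $h:=\limsup_if_{t_i}$ is convex, agrees with $f_t$ on $D$, and is at most $m$ near $u$. It is finite at $u$, so it never takes the value $-\infty$. Hence $t\in P_u$. Thus $P$ is covered by at most $\kappa$ closed null sets, which contradicts Lemma 1(a). ∎

Both bounds are optimal, even when there are no exceptional functions.

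**Theorem 7.** *Let the Banach space $X$ contain an isomorphic copy of $\ell^1(\Gamma)$.*

(a) *If $|\Gamma|=\operatorname{cov}(T)$, there is a $T$-usc family of lsc convex functions, qualified at $\theta$, such that*

$$\partial f(\theta)\ne\emptyset\quad\text{and}\quad G(\theta)=\emptyset.$$

(b) *If $T$ is uncountable and metrizable and $|\Gamma|=\operatorname{cov}(\mathcal E)$, there is such a family that is $T$-continuous.*

*In both cases* (4) *and* (5) *fail.*

*Proof.* In case (a), take a Radon probability $\mu$ and a cover of $T$ by null sets $Z_\alpha$, $\alpha\in\Gamma$. The measure has no atoms, so some compact $P\ne T$ has positive measure. Replace $\mu$ by its normalized restriction to $P$. Put $d:=1_{T\setminus P}$ and use the weights (W1).

In case (b), take $P$, $\mu$, and a cover of $P$ by closed null sets $Z_\alpha$ from Lemma 1(b). Put $d:=\operatorname{dist}(\cdot,P)$ and use the weights (W2).

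Identify $\ell^1(\Gamma)$ with its copy. Extend $\mathbf 1$ and all the $w_n(t)$ to functionals on $X$ whose norms are bounded by a common constant $M$. Then (11) defines proper lsc convex functions $g_t$ on $X$. Set

$$f_t:=\begin{cases}g_t&\text{if }t\in P,\\ g_t+\mathrm I_K-d(t)&\text{if }t\in T\setminus P.\end{cases}$$

The supremum $f$ is lsc, $T(\theta)=P$, and $\operatorname{dom}f=K$ has the closed affine hull $\ell^1(\Gamma)$. On $K$ we have $f_t=g_t-d(t)$, so Proposition 3(a) gives the required dependence on $t$.

Let $t\in P$, and choose $\alpha$ with $t\in Z_\alpha$. Then $\langle w_n(t),e_\alpha\rangle=1$ for all $n$. If $\|z-e_\alpha\|\le1/(2M)$, then $\langle w_n(t),z\rangle\ge\frac12\ge2^{-n}$, and so $f_t(z)=-1$. Hence $f_t$ is continuous at $e_\alpha\in\operatorname{dom}f$, and the family is qualified at $\theta$.

Finally, Proposition 3(b) gives $-\mathbf 1\in\partial f(\theta)$, and Proposition 3(c) gives $G(\theta)=\emptyset$. ∎

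Theorems 6 and 7, with $X=\ell^1(\kappa)$ in the latter, prove the last two rows of the table. They do not decide (5) in each individual Banach space of density at least the threshold.

For finite $T$, [4, Theorem 9] needs no assumption on the affine hull. For infinite $T$, this assumption cannot be dropped from Theorem 6.

*Example 1.* Let $X=\ell^2$, $D:=\{z\mid|z_n|\le8^{-n}\text{ for all }n\ge1\}$, and $T:=\{0,1,2,\dots,\infty\}$. Put

$$f_0:=\mathrm I_D-1,\qquad f_n(z):=4^n(z_n-2z_{n+1}),\qquad f_\infty:=0.$$

The family is $T$-continuous, $f$ is lsc, and the functions active at $\theta$ are continuous linear forms. On $D$ we have $f(z)\ge\sum_{n\ge1}2^{-n}f_n(z)=2z_1$, so $2e_1\in\partial f(\theta)$. However, $\mathrm N_D(\theta)=\{\theta\}$, and all active forms vanish at $v=(2^{-n})_n$, while $\langle2e_1,v\rangle=1$. Hence (5) fails.

We now apply the thresholds to concrete spaces.

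**Corollary 8.** *Let $T=[0,1]$. Say that* (3) *or* (4) *holds in $X$ if it holds for all $T$-usc families, and that* (5) *holds in $X$ if it holds for all qualified $T$-usc families.*

(a) *Formulas* (3) *and* (4) *hold in $\mathbb R^{(\mathbb N)}$ and fail in $\mathbb R^{([0,1])}$. Formula* (5) *holds in every separable Banach space and fails in $\ell^\infty$, $L^\infty[0,1]$, and $C[0,1]^*$.*

(b) *If ZFC is consistent, the validity of* (3) *in $\mathbb R^{(\omega_1)}$, of* (4) *in $\mathbb R^{(\omega_1)}$, and of* (5) *in $\ell^1(\omega_1)$ are each independent of ZFC.*

(c) *It is relatively consistent with ZFC that* (4) *holds and* (3) *fails in $\mathbb R^{(\omega_1)}$. It is also relatively consistent that* (5) *fails in $\ell^1(\omega_1)$ but is true there for all qualified $T$-continuous families.*

*Proof.* (a) Apply Theorems 5–7. Each of the last three spaces contains $\ell^1(\mathfrak c)$. In $C[0,1]^*$, use the Dirac masses. In $\ell^\infty$, which embeds in $L^\infty[0,1]$, use the $\pm1$-valued functions of an independent family of $\mathfrak c$ subsets of $\mathbb N$.

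For (b) and (c), we combine the same theorems with standard facts from [1, Chapter 7]. Under the continuum hypothesis, all three invariants equal $\aleph_1$. Under Martin's axiom with $\mathfrak c>\aleph_1$, all three equal $\mathfrak c$. This proves (b).

In the random real model, $\operatorname{add}(\mathcal N)=\aleph_1<\operatorname{cov}(\mathcal N)$. In the Cohen model, $\operatorname{cov}(\mathcal N)=\aleph_1$, but $\aleph_1$ nowhere dense sets cannot cover $[0,1]$. Closed null sets are nowhere dense, so $\operatorname{cov}(\mathcal E)>\aleph_1$ in that model. This proves (c). ∎

Finally, consider the problem

$$(\mathcal P)\qquad\inf\{f_0(z)\mid z\in C,\ f_t(z)\le0\text{ for all }t\in T\}$$

on a Banach space $X$. Here $T$ is compact and metrizable, $C$ is closed and convex, and the objective $f_0$ and the constraints $f_t$ are proper, lsc, and convex. The label $0$ is kept distinct from the indices in $T$. Put

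$$D:=C\cap\operatorname{dom}f_0\cap\operatorname{dom}\Big(\sup_{t\in T}f_t\Big),\qquad A(z):=\{t\in T\mid f_t(z)=0\}.$$

We write $\operatorname{cone}$ for the generated convex cone, which includes $\theta$.

**Corollary 9.** *Let $\bar x\in D$ be feasible for $(\mathcal P)$, and assume that:*

(i) *$\operatorname{aff}D$ is closed, and $t\mapsto f_t(z)$ is usc on $T$ for each $z\in D$;*

(ii) *each $f_t$, $t\in A(\bar x)\cup\{0\}$, is continuous at some point of $D$;*

(iii) *$\sup_{t\in T}f_t(x_0)<0$ for some $x_0\in D$.*

*If $\operatorname{dens}X<\operatorname{cov}(\mathcal N)$, then $\bar x$ is optimal if and only if*

$$\theta\in\operatorname{cl}\Big(\partial f_0(\bar x)+\operatorname{cone}\bigcup_{t\in A(\bar x)}\partial f_t(\bar x)+\mathrm N_D(\bar x)\Big). \tag{18}$$

*For every $\kappa\ge\operatorname{cov}(\mathcal N)$, there is such a problem on $\ell^1(\kappa)$ with an optimal point that satisfies* (i)–(iii) *but not* (18).

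*Proof.* Every $y^*$ in the set in (18) satisfies $\langle y^*,z-\bar x\rangle\le f_0(z)-f_0(\bar x)$ for feasible $z\in D$. So (18) implies optimality.

Conversely, let $\bar x$ be optimal. As in the proof of [4, Theorem 5], add two isolated indices carrying $f_0-f_0(\bar x)$ and $\mathrm I_C-1$. The resulting supremum has domain $D$ and attains its minimum $0$ at $\bar x$. Lemma 1(a) and Theorem 6(a) give a net

$$\lambda_ia_i^*+(1-\lambda_i)b_i^*+n_i^*\to\theta,$$

where $\lambda_i\in[0,1]$, $a_i^*\in\partial f_0(\bar x)$, $b_i^*\in\operatorname{co}\bigcup_{t\in A(\bar x)}\partial f_t(\bar x)$, and $n_i^*\in\mathrm N_D(\bar x)$. Terms with a zero coefficient are omitted.

Put $\eta:=-\sup_{t\in T}f_t(x_0)>0$ and $M:=|f_0(x_0)-f_0(\bar x)|$. At $x_0-\bar x$, the $i$th functional takes a value at most $\lambda_iM-(1-\lambda_i)\eta$. Hence $\liminf_i\lambda_i\ge\eta/(M+\eta)>0$, and division by $\lambda_i$ yields (18).

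For the last assertion, cover $T=[0,1]$ by $\kappa$ Lebesgue null sets and use the weights (W1). On $\ell^1(\kappa)\times\mathbb R\cong\ell^1(\kappa)$, minimize $r+\langle\mathbf 1,z\rangle$ over $C:=K\times\mathbb R$ subject to $g_t(z)-r\le0$, $t\in T$. The origin is optimal by Proposition 3(b). Conditions (i) and (ii) hold as in Theorem 7, and (iii) holds at $(\theta,1)$.

By Proposition 3(c), every constraint has an empty subdifferential at the origin. Thus every element of the set in (18) has last coordinate $1$, and (18) fails. ∎
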